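# A SHORT PROOF OF THE RESIDUAL LIMIT IN ATTENTION TRAINING

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent removes attention from components that raise the prediction loss. Anonymous (2026) determines the order-$1/k$ terms of these weights, and of the resulting representation differences, under an arbitrary positive-definite preconditioner. We give a shorter, self-contained proof of that theorem with the same hypotheses and conclusions. Each update is split into a descent step on a linearly tilted loss and a translation in a fixed direction. A single potential then identifies every limiting coefficient, including those that vanish. The argument needs no preliminary convergence rate, change of coordinates, or contraction estimate.

## 1 Introduction

An attention model whose optimal mixture omits some components cannot reach that mixture at finite scores. Training drives the omitted weights toward zero while it continues to adjust the retained ones. Although the omitted weights are small, they can account for the whole difference between the representations of two contexts. Describing that difference therefore requires their leading coefficients as well as their rate of decay.

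Theorem 1 of Anonymous (2026) expresses these coefficients through a quadratic program. The difficulty is that the preconditioner couples the vanishing weights to the retained ones. The original proof, the only one we know of, removes this coupling in stages. It first derives an $O(1/k)$ loss bound, separates the scores into two blocks, and reduces the program by a Schur complement. It then proves a contraction estimate for one block and corrects the other to obtain a Lotka–Volterra recursion with $O(k^{-2})$ error. A Lyapunov function and an excursion argument give the limit. Can the coefficients be found without separating the two motions?

We show that they can. The optimality conditions of the quadratic program apply directly to the full gradient, and they make one potential decrease up to a summable error. The limit of this potential determines the coefficients. Apart from elementary convexity and compactness, the proof consists of a linearization at the optimum and the usual descent inequality.

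## 2 Related Work

**Vanishing softmax weights.** Mei et al. (2020) prove an $O(1/k)$ rate for softmax policy gradient. The model, theorem, and quadratic program considered here are due to Anonymous (2026). We also keep three elementary steps from that paper and prove them again: the lower bound on the loss by component costs, uniqueness of the optimum, and cancellation of the shared mixture.

**Minimizers at infinity.** For separable linear classification, Soudry et al. (2018) subtract from the iterates a logarithmic drift along the maximum-margin vector. Our splitting of the update follows that idea. Ji & Telgarsky (2021) prove convergence of normalized gradients with a Bregman potential, which equals a transformed loss minus a linear function of the iterate, up to a constant. It is the closest precedent we know for our potential. Their analysis uses convexity in the parameters, which the attention loss lacks.

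**Potential functions.** Weighting the excess loss by time is a standard device in first-order optimization (Bansal & Gupta, 2019). The function $\sum_a(V_a-\chi_a\log V_a)$ is the classical Volterra function (see Takeuchi & Adachi, 1980) and, up to a constant, the Lyapunov function of Anonymous (2026). Here it serves only as a lower bound, and its increments are never computed. Our treatment of summable errors is the deterministic case of the argument of Robbins & Siegmund (1971).

## 3 A Potential for the Training Dynamics

Let $\mathcal E(s)$ be the excess loss at scores $s$, let $g$ be its gradient, and let $P$ be the preconditioner. Write $\|v\|_P^2=v^\top Pv$. The theorem states that a vanishing weight, averaged over contexts and multiplied by its cost and the training time, converges to the corresponding entry of a vector $\xi$. This vector solves a quadratic program determined by $P$ and the optimal support.

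The mechanism is easiest to see for the flow $\dot s=-Pg$. With $\kappa=\|\xi\|_P^2$, completing a square gives

$$
\frac{d}{d\tau}\Big[\tau\mathcal E-\langle\xi,s\rangle-\kappa\log\tau\Big]
=-\frac1\tau\|\tau g-\xi\|_P^2+\big[\mathcal E-\langle P\xi,g\rangle\big].
$$

At low loss, optimality of $\xi$ bounds the last bracket above by a multiple of $\|g\|^2$, which is integrable. The potential is also bounded below. It therefore converges, and $\tau g\to\xi$ along some sequence of times. Evaluating the potential along that sequence shows that its limit is the smallest possible one, which forces the rescaled weights to converge.

Appendix A specifies the model, and Appendix B proves the low-loss estimate. Appendix C states the theorem and proves it for gradient descent with a fixed step size.

## 4 Discussion

The coupling between retained and vanishing weights never has to be estimated, because it stays inside the square $\|\tau g-\xi\|_P^2$. Curvature enters only through static facts about the optimum, and the $1/k$ loss rate comes out as a consequence. The same proof applies to any smooth convex prediction loss satisfying the assumptions. It does not produce the explicit finite-time loss bound that the original proof obtains along the way, which is not part of the theorem.

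## Reproducibility statement

Appendices A–C contain the complete proof. None of the cited results is used as a premise.

## A Model and Assumptions

**Attention and loss.** There are finitely many contexts $i$, with weights $\rho_i>0$ summing to one. Context $i$ holds $n_i(a)\ge0$ copies of component $a\in\{1,\dots,m\}$. Given values $B=[b_1,\dots,b_m]$, a residual $r$, and scores $s\in\mathbb R^m$, set

$$
\pi_i(a)=\frac{n_i(a)e^{s_a}}{\sum_\ell n_i(\ell)e^{s_\ell}},\qquad h_i=r+B\pi_i,\qquad L(s)=\sum_i\rho_if(h_i).
$$

Here $f(h)=-\sum_o t(o)\log\operatorname{softmax}(Ch+\beta)_o$ is the cross-entropy of a fixed head against a common target distribution $t$. It is smooth and convex.

**The optimal mixture.** Let $\pi^*$ minimize $f(r+B\pi)$ over the probability simplex, and let $T$ be its support, with $1\le|T|<m$. Put

$$
h^*=r+B\pi^*,\qquad \delta_a=\langle\nabla f(h^*),\,r+b_a-h^*\rangle,\qquad H=B^\top\nabla^2f(h^*)B .
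$$

The number $\delta_a$ is the prediction cost of component $a$. The hypotheses of Anonymous (2026), assumed throughout, are the following.

- **(A1)** Every component occurs in some context, and $n_i(a)=c_in_0(a)$ for $a\in T$, with $c_i,n_0(a)>0$.
- **(A2)** $\delta_a>0$ for $a\notin T$.
- **(A3)** $w^\top Hw>0$ for every nonzero $w$ supported on $T$ with $\mathbf 1^\top w=0$.

By (A1), $\bar n_a=\sum_i\rho_in_i(a)/c_i$ is positive for every $a$. Also, at any score vector, all the $\pi_i$ have the same conditional distribution on $T$. We call it $\nu$ and extend it by zero outside $T$.

## B Loss and Gradient Near the Optimum

Write

$$
F(\pi)=f(r+B\pi)-f(h^*),\qquad \mathcal E(s)=L(s)-f(h^*)=\sum_i\rho_iF(\pi_i),\qquad \bar\pi=\sum_i\rho_i\pi_i .
$$

Since $\partial\pi_i/\partial s_a=\pi_i(a)(e_a-\pi_i)$, the gradient $g=\nabla L(s)$ is

$$
g=\sum_i\rho_i\Gamma(\pi_i),\qquad \Gamma_a(\pi)=\pi(a)\,\langle\nabla F(\pi),e_a-\pi\rangle . \tag{1}
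$$

In particular, $\mathbf 1^\top g=0$. Differentiating again expresses $\nabla^2L$ as a continuous function of the $\pi_i$, which range over a compact set. Fix any $\beta_s>0$ with $\|\nabla^2L(s)\|\le\beta_s$ for all $s$.

The costs $\delta_a=\langle\nabla F(\pi^*),e_a-\pi^*\rangle$ are nonnegative by optimality, and $\langle\delta,\pi^*\rangle=0$. Hence $\delta$ vanishes on $T$, and $\Gamma(\pi^*)=0$. Convexity gives $F(\pi)\ge\langle\nabla F(\pi^*),\pi-\pi^*\rangle=\langle\delta,\pi\rangle$, so

$$
\mathcal E\ge\langle\delta,\bar\pi\rangle . \tag{2}
$$

If $F(\pi)=0$ at a point of the simplex, then $\pi$ is supported on $T$ by (A2), and $F$ vanishes on the segment from $\pi^*$ to $\pi$. Thus $\pi=\pi^*$ by (A3). By compactness, $\mathcal E\to0$ forces $\pi_i\to\pi^*$ for every $i$.

Fix $a_0\in T$ and let $\gamma=\pi^*(a_0)/n_0(a_0)>0$. For every $a$, as $\mathcal E\to0$,

$$
e^{s_{a_0}-s_a}\pi_i(a)\to\gamma\,\frac{n_i(a)}{c_i},\qquad
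e^{s_{a_0}-s_a}\bar\pi(a)\to\gamma\,\bar n_a,\qquad
\frac{g_a}{\bar\pi(a)}\to\delta_a . \tag{3}
$$

Indeed, the first expression equals $\pi_i(a_0)n_i(a)/n_i(a_0)$, and the second is its average over contexts. By (1), the third is a convex combination of the numbers $\langle\nabla F(\pi_i),e_a-\pi_i\rangle$.

**Proposition 1 (The gradient controls the loss).** *There are $\varepsilon_0,C_0>0$ such that $\mathcal E(s)<\varepsilon_0$ implies*

$$
g_a>0\ \ (a\notin T),\qquad \max_i\|\pi_i-\pi^*\|\le C_0\|g\|,\qquad \mathcal E\le\sum_{a\notin T}g_a+C_0\|g\|^2 .
$$

*Proof.* The first claim follows from (3) and (A2). Let $\sigma=\|\bar\pi-\pi^*\|$, which tends to zero with $\mathcal E$. We have

$$
\|\pi_i-\nu\|_1=2\pi_i(T^c)\le2\bar\pi(T^c)/\rho_i=O(\sigma).
$$

Averaging gives $\bar\pi-\nu=O(\sigma)$, and therefore $\pi_i-\pi^*=O(\sigma)$. Expand $F$ and $\Gamma$ at $\pi^*$ and average over contexts:

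$$
\mathcal E=\langle\delta,\bar\pi\rangle+O(\sigma^2),\qquad g=A(\bar\pi-\pi^*)+O(\sigma^2). \tag{4}
$$

Here $A$ is the Jacobian of $\Gamma$ at $\pi^*$. For $\mathbf 1^\top w=0$, the product rule gives

$$
(Aw)_a=\begin{cases}\delta_aw_a,&a\notin T,\\[2pt] \pi^*(a)\big[(Hw)_a-\langle Hw,\pi^*\rangle-\langle\delta,w\rangle\big],&a\in T.\end{cases}
$$

If $Aw=0$, the first line shows that $w$ is supported on $T$, and the second shows that $Hw$ is constant on $T$. Then $w^\top Hw=0$, so $w=0$ by (A3). Thus $A$ is injective on zero-sum vectors, and (4) yields $\sigma=O(\|g\|)$ for small $\sigma$. This proves the second claim. Finally, (4) and the rows of $A$ outside $T$ give $\sum_{a\notin T}g_a=\mathcal E+O(\sigma^2)$, which proves the third. □

## C Gradient Descent and the Residual Limit

### C.1 The quadratic program and the theorem

For a fixed $P=P^\top\succ0$, consider the update

$$
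s^{k+1}=s^k-\eta Pg^k,\qquad g^k=\nabla L(s^k).
$$

An index $k$ denotes evaluation at $s^k$. On the closed convex cone $\mathcal K=\{u:\mathbf 1^\top u=0,\ u_a\ge0\text{ for }a\notin T\}$, define

$$
\xi=\arg\min_{u\in\mathcal K}\Big\{\tfrac12u^\top Pu-\sum_{a\notin T}u_a\Big\},\qquad \chi_a=\xi_a\ \ (a\notin T),\qquad \kappa=\sum_{a\notin T}\chi_a .
$$

**Theorem 1 (Anonymous, 2026).** *Assume (A1)–(A3). There exist $\varepsilon_0,\eta_0>0$ with the following property. If $s^0\in\mathbb R^m$ satisfies $\mathcal E(s^0)<\varepsilon_0$ and $0<\eta\le\eta_0$, then for all contexts $i,j$ we have $\pi_i^k\to\pi^*$,*

$$
\eta k\,\pi_i^k(a)\longrightarrow\chi_a\frac{n_i(a)/c_i}{\delta_a\bar n_a}\qquad(a\notin T), \tag{5}
$$

*and*

$$
\eta k\,(h_i^k-h_j^k)\longrightarrow\sum_{a\notin T}\chi_a\frac{n_i(a)/c_i-n_j(a)/c_j}{\delta_a\bar n_a}\,(r+b_a-h^*). \tag{6}
$$

We prove this with $\varepsilon_0$ from Proposition 1 and $\eta_0=1/(\beta_s\lambda_{\max}(P))$. Since $\beta_s$ may be any Hessian bound, this includes the step sizes allowed in the original proof.

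### C.2 Splitting the update

Comparing $\xi$ with its positive multiples gives $\langle P\xi,\xi\rangle=\kappa$. Comparing it with $\xi+\epsilon u$ as $\epsilon\downarrow0$ gives $\langle P\xi,u\rangle\ge\sum_{a\notin T}u_a$ for all $u\in\mathcal K$. When $\mathcal E<\varepsilon_0$, Proposition 1 allows the choice $u=g$ and yields

$$
\langle P\xi,g\rangle\ge0,\qquad \mathcal E\le\langle P\xi,g\rangle+C_0\|g\|^2 . \tag{7}
$$

For any function $J$ with $\|\nabla^2J\|\le\beta_s$, Taylor's theorem and $\|Pv\|^2\le\lambda_{\max}(P)\|v\|_P^2$ give the descent inequality

$$
J\big(s-\eta P\nabla J(s)\big)\le J(s)-\tfrac\eta2\|\nabla J(s)\|_P^2 . \tag{8}
$$

Taking $J=\mathcal E\ge0$ shows that $\mathcal E_k<\varepsilon_0$ for all $k$ and that $\sum_k\|g^k\|^2<\infty$. Proposition 1 then gives $\pi_i^k\to\pi^*$, so $\mathcal E_k\to0$.

Define the potential

$$
\Phi(\tau,s)=\eta\tau\,\mathcal E(s)-\langle\xi,s\rangle-\kappa\log\tau,\qquad \Phi_k=\Phi(k,s^k)\quad(k\ge1).
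$$

We pass from $s^k$ to $s^{k+1}$ in two moves, using the segment

$$
z_\theta=s^{k+1}+(1-\theta)P\xi/k,\qquad 0\le\theta\le1 .
$$

**Descent on a tilted loss.** The point $z_0=s^k-\eta P\big(g^k-\xi/(\eta k)\big)$ is one gradient step from $s^k$ for $J(s)=\mathcal E(s)-\langle\xi,s\rangle/(\eta k)$. This function has the same Hessian as $L$. Multiplying (8) by $\eta k$ gives

$$
\Phi(k,z_0)\le\Phi_k-\frac1{2k}\|\eta kg^k-\xi\|_P^2 . \tag{9}
$$

**Translation.** Uniformly in $\theta$, we have $g(z_\theta)=g^{k+1}+O(1/k)$ and hence $\mathcal E(z_\theta)=\mathcal E_{k+1}+O(1/k)$. For large $k$, (7) therefore holds on the whole segment. Using $\langle P\xi,\xi\rangle=\kappa$, we obtain

$$
\begin{aligned}
\frac{d}{d\theta}\Phi(k+\theta,z_\theta)
&=\eta\,\mathcal E(z_\theta)-\eta\Big(1+\frac\theta k\Big)\langle P\xi,g(z_\theta)\rangle+\frac\kappa k-\frac\kappa{k+\theta}\\
&\le\eta C_0\|g(z_\theta)\|^2+\frac{\kappa}{k^2}.
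\end{aligned}
$$

Integrate over $\theta\in[0,1]$ and add (9). For all large $k$,

$$
\Phi_{k+1}\le\Phi_k-\frac1{2k}\|\eta kg^k-\xi\|_P^2+\omega_k, \tag{10}
$$

where $0\le\omega_k=O(\|g^{k+1}\|^2+k^{-2})$ is summable.

### C.3 Identifying the limit

For $a\notin T$, let $V_a^k=\eta k\,\delta_a\bar\pi^k(a)>0$. Define

$$
\Psi_k=\eta k\,\mathcal E_k-\sum_{a\notin T}\chi_a\log V_a^k,\qquad R(V)=\sum_{a\notin T}\big(V_a-\chi_a\log V_a\big),
$$

omitting each logarithmic term with $\chi_a=0$. The $a$th summand of $R$ strictly decreases on $(0,\chi_a]$ and strictly increases on $[\chi_a,\infty)$. Together with (2), this gives

$$
R(\chi)\le R(V^k)\le\Psi_k . \tag{11}
$$

By the second limit in (3), the sequence $s_a^k-s_{a_0}^k$ converges for $a\in T$, and $s_a^k-s_{a_0}^k+\log k-\log V_a^k$ converges for $a\notin T$. Multiply these sequences by $\xi_a$ and sum over $a$. Since $\mathbf 1^\top\xi=0$, the sum is $\Psi_k-\Phi_k$, which therefore converges. In particular, (11) shows that $\Phi_k$ is bounded below.

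By (10), the sequence $\Phi_k+\sum_{\ell\ge k}\omega_\ell$ is eventually nonincreasing. Hence $\Phi_k$ and $\Psi_k$ converge, and summing (10) gives

$$
\sum_k\frac1k\|\eta kg^k-\xi\|_P^2<\infty .
$$

The harmonic series diverges, so $\eta kg^k\to\xi$ along a subsequence. Along it, the third limit in (3) gives $V^k\to\chi$, and (7) gives

$$
\eta k\,\mathcal E_k\le\langle P\xi,\eta kg^k\rangle+\frac{C_0}{\eta k}\|\eta kg^k\|^2\longrightarrow\kappa .
$$

Thus $\lim_k\Psi_k\le R(\chi)$. Now (11) forces $R(V^k)\to R(\chi)$ along the full sequence. Each summand of $R$ must then tend to its minimum, so $V^k\to\chi$.

Dividing the first limit in (3) by the second, we conclude that

$$
\eta k\,\pi_i^k(a)=\frac{V_a^k}{\delta_a}\cdot\frac{\pi_i^k(a)}{\bar\pi^k(a)}\longrightarrow\chi_a\frac{n_i(a)/c_i}{\delta_a\bar n_a}\qquad(a\notin T),
$$

which is (5). Finally, the shared conditional distribution gives

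$$
h_i=r+B\nu+\sum_{a\notin T}\pi_i(a)\,(b_a-B\nu).
$$

Subtract the same identity for context $j$ and multiply by $\eta k$. Since $B\nu^k\to B\pi^*=h^*-r$, (5) yields (6). □
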